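\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\title{Trapping in Modular Sign Compensation for MIMO Systems with Unknown
Control Direction:\\ A Single Lyapunov Function Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the recovery theorem of Guti\'errez-Oribio
and Stefanou for the scalar pattern scheduler, which cycles through the
diagonal sign matrices on intervals whose lengths grow with ratio $r>1$. The
hypotheses are theirs: the input signs are constant on the time interval
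considered, the closed loop satisfies a well-posedness and Barbalat-type
condition, and the sign-mismatch bound is at most $c_M$ times the nominal
Lyapunov dissipation. We add a ramp in the scheduler variable to the nominal
Lyapunov function. The sum obeys the nominal decay inequality even while the
signs are wrong. One integration then gives trapping, boundedness and, if the
signs remain constant forever, convergence. The proof also relaxes the growth
condition from $r>1+2c_M$ to $r>\max\{1,2c_M\}$. An example with a time-varying
input matrix and sufficiently many inputs shows that the conclusion can fail
whenever $1<r<2c_M$.
\end{abstract}

\noindent\textit{Key words:} Unknown control direction; switching controllers;
Lyapunov functions; adaptive control; MIMO systems.

\section{Introduction}
\label{sec:Introduction}

A controller that does not know the signs of its actuators has to try them, and
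each wrong trial may drive the state away from the origin. The stability
analysis must show that a correct trial eventually makes up for all the
preceding ones.

The question goes back to A.~S.~Morse \cite{morse}, and was settled by
R.~D.~Nussbaum \cite{nussbaum} with a gain of alternating sign and growing
amplitude. Willems and Byrnes \cite{wb} treated minimum-phase SISO systems of
relative degree one. The usual proof in this area bounds the energy of the
state by a function of a monotone adaptive variable, and derives a
contradiction if that variable is unbounded; see the exposition in
\cite[Section~1.1]{bir}.

Other designs rely on switching. Threshold rules were studied in \cite{io},
multivariable stabilizers that cycle through a finite set of matrices in
\cite{bw,il}, and monitoring functions in \cite{oph}. Recently,
Guti\'errez-Oribio and Stefanou \cite{gs} proposed to multiply a given nominal
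control by a scheduled diagonal sign matrix, so that its magnitude is
unchanged. Their main result \cite[Theorem~2]{gs} concerns a scalar scheduler
with geometrically growing intervals. For constant plant signs, it states that
all sufficiently large correct intervals are trapping and that the state
converges. Its proof first bounds the Lyapunov function at the entrance of a
correct interval, then excludes an exit with a second monotone quantity, and
finally treats the cases of a bounded and an unbounded scheduler variable. We
are not aware of another proof.

The contribution of this paper is a proof of that theorem from the single
function \eqref{eq:U} below. Under the assumptions of \cite{gs}, recalled here
as Assumptions~\ref{ass:lyap}--\ref{ass:Psi}, the argument (i) needs no
estimate at the entrance time, (ii) obtains trapping and convergence from the
same integral bound, with no separate study of bounded and unbounded
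schedulers, and (iii) works under a weaker growth condition. The controller
and the derivative bound \eqref{eq:Vdot} are due to \cite{gs}. Adding a
function of the adaptive variable to a Lyapunov function is a classical device,
which also underlies the Nussbaum-type argument mentioned above. What we supply
is a choice of that function which retains the whole nominal dissipation during
the search. No result of \cite{gs} is used without proof.

\section{Problem statement}
\label{sec:Problem}

As in \cite{gs}, the plant is
\begin{equation}
  \dot\sigma=\bigl(I+\Delta(\sigma,t)\bigr)B_0(\sigma,t)S(t)u+\phi(\sigma,t),
  \label{eq:plant}
\end{equation}
with $\sigma\in\R^n$, $u\in\R^m$ and $m\ge n$. The known matrix $B_0$ has
columns $b_1,\ldots,b_m$ and a right inverse $B_0^+$. The term $\phi$ is a
perturbation, and $\norm{\Delta}\le\bar\delta$ for a known $\bar\delta\ge0$.
The unknown matrix $S(t)=\diag(s_1(t),\ldots,s_m(t))$ is piecewise constant,
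with $s_i(t)\in\{-1,+1\}$.

A nominal controller, designed for $S=I_m$, is given by
\begin{equation}
  q=B_0^+f_1(\sigma,\nu),\qquad \dot\nu=f_2(\sigma,\nu),
  \label{eq:nominal}
\end{equation}
where $\nu$ is absent if the controller is static. The nominal closed loop is
$\dot\sigma=(I+\Delta)f_1+\phi$, $\dot\nu=f_2$.

\begin{ass}
\label{ass:lyap}
A positive definite, radially unbounded $C^1$ function $V(\sigma,\nu)$ is known
such that, for some continuous positive definite $W(\sigma,\nu)$,
\begin{equation}
  \nabla_\sigma V^\top\bigl((I+\Delta)f_1+\phi\bigr)+\nabla_\nu V^\top f_2\le-W
  \label{eq:lyap}
\end{equation}
at every $(\sigma,\nu)$ and every $t\ge0$.
\end{ass}

The goal is to steer $(\sigma,\nu)$ to zero by changing only the signs of the
components of $q$.

\section{Switching sign compensation analysis}
\label{sec:Analysis}

The applied control is
\begin{equation}
  u=N(\theta)q,\qquad N=\diag(N_1,\ldots,N_m),\quad N_i\in\{-1,+1\}.
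  \label{eq:control}
\end{equation}
With $p:=\nabla_\sigma V$, the scheduler variable $\theta$ is driven by the
nonnegative quantities
\begin{equation}
  \psi_i:=|q_i|\bigl(|p^\top b_i|+\bar\delta\norm{p}\norm{b_i}\bigr),
  \qquad \Psi:=\sum_{i=1}^m\psi_i,
  \label{eq:Psi}
\end{equation}
according to one of the laws \eqref{eq:vector} or \eqref{eq:scalar} below. The
two remaining hypotheses of \cite{gs} are as follows.

\begin{ass}
\label{ass:solutions}
The closed loop in $(\sigma,\nu,\theta)$ has maximal solutions, in the
piecewise-Carath\'eodory sense or, for a discontinuous nominal controller, in
the Filippov sense. The differential inequalities computed from its right-hand
side hold along them almost everywhere. A solution that stays in a compact set
can be continued forward in time. A bounded solution with
$\int_0^\infty W\,dt<\infty$ satisfies $(\sigma(t),\nu(t))\to0$.
\end{ass}

\begin{ass}
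\label{ass:Psi}
For some constant $c_M>0$, one has $\Psi\le c_MW$ everywhere.
\end{ass}

Write $V(t)$ for the value of $V$ along a solution. The actual and nominal
expressions for $\dot\sigma$ differ by $\sum_i(s_iN_i-1)q_i(I+\Delta)b_i$.
Since $|s_iN_i-1|\le2$ and $|q_i\,p^\top(I+\Delta)b_i|\le\psi_i$, inequality
\eqref{eq:lyap} yields
\begin{equation}
  \dot V\le-W+2\Psi\quad\text{always},
  \qquad\qquad
  \dot V\le-W\quad\text{if } SN=I_m .
  \label{eq:Vdot}
\end{equation}
When $SN=I_m$, the closed loop is exactly the nominal one.

Throughout, $J$ denotes a time interval $[T_a,T_b]$ or $[T_a,\infty)$ on which
$S(t)\equiv\bar S$. Following \cite{gs}, we call a scheduler interval
\emph{correct} if $\bar SN=I_m$ on it. It is \emph{trapping} if, in addition,
$\theta$ stays in it from its entrance until the end of $J$.

\subsection{Independent vector scheduler}
\label{subsec:vector}

Here each channel has its own variable $\theta_i\ge0$, with
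\begin{equation}
  \dot\theta_i=\gamma_i\psi_i,\qquad
  N_i=(-1)^k\quad\text{for }\theta_i\in[\Theta_{i,k},\Theta_{i,k+1}),
  \label{eq:vector}
\end{equation}
where $\Theta_{i,0}=0$, $\Theta_{i,k+1}-\Theta_{i,k}=\gamma_i\lambda_0r^k$,
$\gamma_i,\lambda_0>0$ and $r>1$. We include the conditional result
\cite[Theorem~1]{gs} for completeness. Its proof is essentially the original
one, and the main theorem does not depend on it.

\begin{thm}
\label{thm:vector}
Consider a maximal solution of \eqref{eq:plant}, \eqref{eq:nominal},
\eqref{eq:control}, \eqref{eq:vector} under
Assumptions~\ref{ass:lyap}--\ref{ass:Psi}. Suppose that at some $T_c\in J$ one
has $\bar SN(\theta(T_c))=I_m$, and that the active indices $k_i$ satisfy
\begin{equation}
  \Theta_{i,k_i+1}-\theta_i(T_c)>\gamma_ic_MV(T_c),\qquad i=1,\ldots,m.
  \label{eq:residual}
\end{equation}
Then, on the rest of $J$, no switch occurs, the solution is bounded, and the
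closed loop is the nominal one. If $J=[T_a,\infty)$, every $\theta_i$ has a
finite limit and $(\sigma,\nu)\to0$ along the nominal dynamics.
\end{thm}

\begin{proof}
Until the next switch in $J$, \eqref{eq:Vdot} gives
$V(t)+\int_{T_c}^tW\,d\tau\le V(T_c)$. As $\dot\theta_i\le\gamma_ic_MW$, it
follows that $\theta_i(t)\le\theta_i(T_c)+\gamma_ic_MV(T_c)<\Theta_{i,k_i+1}$.
By continuity no threshold is reached, so both bounds persist. The other claims
follow from radial unboundedness of $V$, monotonicity of $\theta_i$, and
Assumption~\ref{ass:solutions}.
\end{proof}

\subsection{Scalar pattern scheduler}
\label{subsec:scalar}

List the $M:=2^m$ diagonal sign matrices as $\Pi_1,\ldots,\Pi_M$, in any order.
The scalar scheduler is
\begin{equation}
  \dot\theta=\gamma\Psi,\quad\theta(0)\ge0,\qquad
  N(\theta)=\Pi_{1+(k\bmod M)}\quad\text{for }\theta\in[\Theta_k,\Theta_{k+1}),
  \label{eq:scalar}
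\end{equation}
where $\Theta_0=0$, $\Theta_{k+1}-\Theta_k=\gamma\lambda_0r^k$,
$\gamma,\lambda_0>0$ and $r>1$. Equivalently, the thresholds obey
\begin{equation}
  \Theta_0=0,\qquad \Theta_{k+1}=r\Theta_k+\gamma\lambda_0 .
  \label{eq:recursion}
\end{equation}
An index $k$ is called correct if $[\Theta_k,\Theta_{k+1})$ is correct. This is
the case for one index in every $M$ consecutive ones. We can now state the main
result.

\begin{thm}
\label{thm:scalar}
Consider a maximal solution of \eqref{eq:plant}, \eqref{eq:nominal},
\eqref{eq:control}, \eqref{eq:scalar}, defined at $T_a$, under
Assumptions~\ref{ass:lyap}--\ref{ass:Psi}. Let $S\equiv\bar S$ on $J$, and let
\begin{equation}
  r>\kappa:=\max\{1,2c_M\}.
  \label{eq:r}
\end{equation}
Then every sufficiently large index $k$ satisfies
\begin{equation}
  \theta(T_a)\le\Theta_k,\qquad
  \kappa\Theta_k+\gamma c_MV(T_a)<\Theta_{k+1},
  \label{eq:large}
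\end{equation}
and the following hold for every correct $k$ satisfying \eqref{eq:large}.
\begin{enumerate}
\item[(a)] The solution exists and is bounded on $J$, and $\theta<\Theta_{k+1}$
on $J$.
\item[(b)] The interval $[\Theta_k,\Theta_{k+1})$ is trapping. If it is reached
at $T_k\in J$, then $\bar SN(\theta(t))=I_m$ and the closed loop is the nominal
one for all $t\ge T_k$ in $J$.
\item[(c)] If $J=[T_a,\infty)$, then $\theta$ has a finite limit and
$(\sigma,\nu)\to0$, whether or not that interval is reached.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\Theta_k\to\infty$ and $r>\kappa$, \eqref{eq:recursion} gives
\eqref{eq:large} for all large $k$. Fix a correct $k$ satisfying
\eqref{eq:large}, and define
\begin{equation}
  U:=V+\frac2\gamma\max\{\Theta_k-\theta,\,0\}.
  \label{eq:U}
\end{equation}
While $\theta<\Theta_k$, the added term has derivative $-2\Psi$, which cancels
the mismatch term in \eqref{eq:Vdot}. While $\Theta_k\le\theta<\Theta_{k+1}$,
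the added term is zero and the signs are correct. Thus $\dot U\le-W$ almost
everywhere in $J$, as long as the solution exists and $\theta<\Theta_{k+1}$.
During that time, integration gives
\begin{equation}
  V(t)+\int_{T_a}^tW\,d\tau\le U(T_a)
  =V(T_a)+\frac2\gamma\bigl(\Theta_k-\theta(T_a)\bigr).
  \label{eq:budget}
\end{equation}
Using $\dot\theta\le\gamma c_MW$ and $0\le\theta(T_a)\le\Theta_k$, we obtain
\begin{equation}
  \theta(t)\le\theta(T_a)+2c_M\bigl(\Theta_k-\theta(T_a)\bigr)+\gamma c_MV(T_a)
  \le\kappa\Theta_k+\gamma c_MV(T_a).
  \label{eq:barrier}
\end{equation}
By \eqref{eq:large}, the right-hand side is a constant smaller than
$\Theta_{k+1}$. Hence the continuous function $\theta$ cannot reach
$\Theta_{k+1}$, and \eqref{eq:budget} and \eqref{eq:barrier} hold wherever the
solution is defined in $J$.

As $V$ is radially unbounded, these bounds confine the solution to a compact
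set, so it exists on all of $J$ by Assumption~\ref{ass:solutions}. This is (a).
Since $\theta$ is nondecreasing, (a) implies (b) and the convergence of $\theta$
in (c). Finally, \eqref{eq:budget} shows that $W$ is integrable on $J$, so
Assumption~\ref{ass:solutions} gives $(\sigma,\nu)\to0$ when $J=[T_a,\infty)$.
\end{proof}

\begin{rem}
\label{rem:strength}
Theorem~\ref{thm:scalar} contains \cite[Theorem~2]{gs}. The hypothesis
$r>1+2c_M$ made there implies \eqref{eq:r}. Items (a) and (b) give the
boundedness, trapping and recovery claims, and (b) and (c) give the
infinite-horizon claims. Nothing is lost in the meaning of ``sufficiently
large'' either. The original proof covers the correct intervals that are
entered at $\Theta_k$ during $J$, so that $\theta(T_a)\le\Theta_k$, and that
satisfy
\[
  c_MV(T_a)<\Bigl(1-\frac{2c_M}{r-1}\Bigr)\lambda_0r^k .
\]
Because $\Theta_k\le\gamma\lambda_0r^k/(r-1)$, this implies
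$\gamma c_MV(T_a)<\Theta_{k+1}-(1+2c_M)\Theta_k$, and hence \eqref{eq:large}.
As in \cite{gs}, it is not asserted that the final pattern is correct, since
the state may converge under a wrong one.
\end{rem}

\subsection{Comparison between the two proofs}
\label{subsec:comparison}

Both proofs of the scalar theorem start from \eqref{eq:Vdot}. The one in
\cite{gs} then has four stages. First, it drops $-W$, sums the lengths of the
intervals crossed, and bounds $V$ at the entrance time $T_k$. Second, it
restarts at $T_k$ with the quantity $V+\theta/(\gamma c_M)$ to rule out an exit.
Third, assuming $\theta$ bounded, it returns to \eqref{eq:Vdot} to prove that
$W$ is integrable. Fourth, it rules out an unbounded $\theta$ by means of the
first two stages.

These stages are replaced by the one estimate \eqref{eq:budget}. The ramp in
\eqref{eq:U} accounts in advance for every wrong trial before the $k$th
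interval, so nothing has to be estimated at $T_k$. Because $-W$ is kept, the
bound on $\int W$ that stops the scheduler is also the one that gives
convergence. Because the estimate does not presuppose that the $k$th interval
is reached, it bounds $\theta$ from the outset, and no cases arise. With $U$ in
place of $V$, the scalar theorem is thus proved in the same way as the
elementary Theorem~\ref{thm:vector}. The weaker condition \eqref{eq:r} is a
by-product of keeping $-W$.

\section{Analytical validation}
\label{sec:Example}

The following example, which plays no part in the proof, shows that the number
$2c_M$ in \eqref{eq:r} cannot be lowered uniformly in the number of inputs.

\begin{prop}
\label{prop:sharp}
Let $1<r<2c$. For every sufficiently large $m$ and every ordering of the
patterns, there is a plant with constant $S$ and piecewise constant $B_0(t)$,
satisfying Assumptions~\ref{ass:lyap}--\ref{ass:Psi} with $c_M=c$, for which
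the scalar scheduler has a solution with $\theta\to\infty$ and
$\sigma\not\to0$.
\end{prop}

\begin{proof}
Since $r<2c$, for all large $M=2^m$ we have
\begin{equation}
  2c\,(r^{M-1}-1)\ge r^M-1 .
  \label{eq:M}
\end{equation}
Take $n=1$, $\Delta=0$, $\bar\delta=0$, $S\equiv\Pi_M$, and
\[
  f_1=-\sigma,\qquad \phi=(1-1/c)\sigma,\qquad
  B_0(t)=e_{i(t)}^\top,\qquad B_0^+(t)=e_{i(t)},
\]
where $e_1,\ldots,e_m$ is the standard basis and $i(t)$ is piecewise constant.
Then $V=\sigma^2/2$, $W=\sigma^2/c$ and $\Psi=\sigma^2$ satisfy
Assumptions~\ref{ass:lyap} and~\ref{ass:Psi} with $c_M=c$. The closed loop is
$\dot\sigma=(1-s_{i(t)}N_{i(t)}-1/c)\sigma$. Its solutions are piecewise
exponential with bounded rates, hence global. If $\sigma$ is bounded, then
$\sigma^2$ is Lipschitz in time, and so tends to zero when it is integrable.
Thus Assumption~\ref{ass:solutions} holds as well.

Let $\chi(\theta)$ equal $0$ on the correct intervals and $1$ on the others,
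and solve
\[
  \dot\sigma=\bigl(2\chi(\theta)-1/c\bigr)\sigma,\qquad
  \dot\theta=\gamma\sigma^2,\qquad \sigma(0)=1,\quad\theta(0)=0 .
\]
This solution is global and crosses finitely many thresholds in finite time.
Define $i(t)$ as the first channel in which $N(\theta(t))$ differs from $S$, and
put $i(t)=1$ if there is none. For this fixed function of time,
$(\sigma,\theta)$ is a solution of the closed loop, and
\[
  V(t)=V(0)+\frac1\gamma\,G(\theta(t)),\qquad
  G(\theta):=\int_0^\theta\bigl(2\chi(z)-1/c\bigr)\,dz .
\]
In each cycle $[\Theta_{jM},\Theta_{(j+1)M})$ only the last interval is correct.
As $2c>1$, the function $G$ first increases and then decreases on the cycle.
Its net change there is
\[
  \frac{\gamma\lambda_0r^{jM}}{c\,(r-1)}
  \Bigl(2c\,(r^{M-1}-1)-(r^M-1)\Bigr),
\]
which is nonnegative by \eqref{eq:M}. Therefore $G\ge0$ on $[0,\infty)$, so
$\sigma(t)^2\ge1$ and $\theta(t)\ge\gamma t$ for all $t\ge0$.
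\end{proof}

\section{Conclusions}
\label{sec:Conclusions}

The scalar recovery theorem of \cite{gs} follows from one Lyapunov function,
namely the nominal one plus a ramp that vanishes at a sufficiently large correct
interval. Under the original assumptions, and while the plant signs are
constant, integrating its decay inequality bounds the state, the total
dissipation and the scheduler variable together. The argument requires only
$r>\max\{1,2c_M\}$, and no ratio $1<r<2c_M$ works for all admissible plants and
all numbers of inputs. The best ratio for a fixed number of inputs, or for a
constant input matrix, is not determined here.

\begin{thebibliography}{9}

\bibitem{morse}
A.~S. Morse.
Recent problems in parameter adaptive control.
In I.~D. Landau, editor, \emph{Outils et Mod\`eles Math\'ematiques pour
l'Automatique, l'Analyse de Syst\`emes et le Traitement du Signal}, volume~3,
pages 733--740. CNRS, 1983.

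\bibitem{nussbaum}
R.~D. Nussbaum.
Some remarks on a conjecture in parameter adaptive control.
\emph{Systems \& Control Letters}, 3(5):243--246, 1983.

\bibitem{wb}
J.~C. Willems and C.~I. Byrnes.
Global adaptive stabilization in the absence of information on the sign of the
high frequency gain.
In \emph{Analysis and Optimization of Systems}, Lecture Notes in Control and
Information Sciences. Springer, 1984.

\bibitem{bir}
T.~Berger, A.~Ilchmann, and E.~P. Ryan.
Funnel control -- a survey.
arXiv:2310.03449, 2023.

\bibitem{io}
A.~Ilchmann and D.~H. Owens.
Threshold switching functions in high-gain adaptive control.
\emph{IMA Journal of Mathematical Control and Information}, 8:409--429, 1991.

\bibitem{bw}
C.~I. Byrnes and J.~C. Willems.
Adaptive stabilization of multivariable linear systems.
In \emph{Proceedings of the 23rd IEEE Conference on Decision and Control},
Las Vegas, 1984.

\bibitem{il}
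A.~Ilchmann and H.~Logemann.
High-gain adaptive stabilization of multivariable linear systems -- revisited.
\emph{Systems \& Control Letters}, 18:355--364, 1992.

\bibitem{oph}
T.~R. Oliveira, A.~J. Peixoto, and L.~Hsu.
Sliding mode control of uncertain multivariable nonlinear systems with unknown
control direction via switching and monitoring function.
\emph{IEEE Transactions on Automatic Control}, 55(4):1028--1034, 2010.

\bibitem{gs}
D.~Guti\'errez-Oribio and I.~Stefanou.
Modular sign compensation for MIMO systems with unknown control direction: An
exact nominal recovery approach.
arXiv:2607.14839, 2026.

\end{thebibliography}

\end{document}
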